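# The critical step size of extragradient algorithms on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** In Euclidean space, extragradient methods converge with a step size that depends only on the Lipschitz constant $L$. We investigate when this remains true on Hadamard manifolds. Consider Lipschitz pseudo-monotone variational inequalities on manifolds with curvature in $[-b^2,-a^2]$, started within distance $R$ of a solution. Among step sizes at most $1/L$, the convergence threshold of Tseng's method for this class is $L^{-1}\sqrt{(1+aR)/(1+bR)}$, up to absolute constants. Symmetry removes this restriction for unconstrained monotone problems. On every symmetric Hadamard manifold, the Tseng and Korpelevich methods then converge with step size $1/(100L)$, and their last iterates satisfy residual bounds independent of curvature and dimension. For constrained problems on a symmetric Hadamard manifold, Tseng's method has a safe step size depending only on $L$ exactly when the manifold is flat or has rank one. Our counterexamples disprove the convergence theorems stated by Tan, Chen, Li and Ou for five extragradient algorithms on general Hadamard manifolds.

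**Keywords** Variational inequality · Extragradient algorithm · Hadamard manifolds · Curvature pinching · Holonomy · Symmetric spaces

**Mathematics Subject Classification** 47J20 · 53C35 · 65K15 · 90C33

## 1 Introduction

This paper asks whether an extragradient method on a Hadamard manifold can choose its step size from the Lipschitz constant alone. Self-adaptive rules that only estimate this constant rely on a positive answer. Tan, Chen, Li and Ou [1] state one for five algorithms on arbitrary Hadamard manifolds. In contrast, the complexity analyses in [8–11] use steps that shrink with the curvature and the distance to a solution. We show that this shrinking is necessary in general, find its exact order for Tseng's method, and identify important settings where it is unnecessary.

### 1.1 Our contributions

Let $\vartheta$ be the step size and $L$ the Lipschitz constant. For $0\le a\le b$ and $R>0$, put
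$$\Theta(a,b,R)=\sqrt{\frac{1+aR}{1+bR}}.$$

1. **The sharp threshold.** Suppose that the curvature lies in $[-b^2,-a^2]$ and the initial distance to a solution is at most $R$. Tseng's method solves every Lipschitz pseudo-monotone problem if $\vartheta L\le\Theta/3$ (Corollary 3.1). If $c_0\Theta\le\vartheta L\le1$, where $c_0$ is absolute, it can fail from an open set of initial points, even for a strongly monotone problem in dimension three (Theorem 4.1). For $a>0$, the self-adaptive version converges whenever its parameter is below $\sqrt{a/b}$. In hyperbolic space this is the full Euclidean range (Theorem 3.1).

2. **A universal step size on symmetric spaces.** For unconstrained monotone problems, $\vartheta L=1/100$ is safe for the Tseng and Korpelevich methods on every symmetric Hadamard manifold, including positive definite matrices of any size. The residual of the $m$th iterate is then at most an absolute constant times
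$$LR\,\min\{1+bR,\sqrt m\}^{1/100}\big/\sqrt m .$$
If the field is also $\mu$-strongly pseudo-monotone on a specified ball, the residual is at most $LRe^{-\vartheta\mu m/3}$. A step $c(\mathcal X)/L$ works on every Hadamard manifold $\mathcal X$ with cocompact isometry group (Theorem 3.2).

3. **The limits of this universality.** For each of the five algorithms of [1], there is one manifold of bounded curvature and one Lipschitz monotone field for which every sufficiently small constant step fails from some initial points (Theorem 4.1). With constraints, Tseng's method can cycle for arbitrarily small $\vartheta L$ on every nonflat symmetric Hadamard manifold of rank at least two (Theorem 4.2).

### 1.2 Background and organization

Let $C$ be a closed convex subset of a Hadamard manifold $\mathcal X$, let $B$ be a vector field, and let $E$ denote the exponential map. Németh's variational inequality problem (VIP) [4] is
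$$\text{find } p\in C \text{ such that } \langle Bp,E_p^{-1}y\rangle\ge0\quad(\forall y\in C).\tag{1.1}$$
Line-search extragradient methods on manifolds were developed in [5–7].

Without constraints, the Riemannian version of Tseng's method [3] is the corrected extragradient method of Zhang, Zhang and Sra [8]. On Hadamard manifolds it is known to converge for min–max problems when $\vartheta L$ is of order $(1+bR)^{-1/2}$ [8–10]. The step size in [8] is expressed through a ratio of comparison constants, and it is remarked there that curvature disappears when the two curvature bounds coincide. For negative curvature, cosine laws alone do not give this: collinear points show that the lower bound in (2.1) cannot be improved. Theorem 3.1 obtains such a step size by another argument.

Hu et al. [11] proved the last-iterate bound $O((1+bR)LR/\sqrt m)$ for the Riemannian version of Korpelevich's method [2]. They asked for better curvature constants and left the last iterate of the corrected method open. Cai et al. [12] asked for curvature-independent last-iterate rates for monotone problems, and for such rates with linear dependence on $L/\mu$ in the strongly monotone case. Theorem 3.2 answers these questions on symmetric Hadamard manifolds. For min–max problems, Roux et al. [13] obtain nearly curvature-free evaluation counts by a different route, using implicit steps solved by inner loops.

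We use several earlier ideas. The identity behind the decrease of the residual comes from the Euclidean theory [14], and it was combined with holonomy estimates for triangles in [11]. Hyperbolic cosines of distances are used in the convergence proofs of [15]. Lemma 3.1 is related to the fact that negative curvature forces large condition numbers [16, 17]. The warped products in Section 4 are those of Bishop and O'Neill [18].

Section 2 proves the geometric estimates. Section 3 contains the convergence theorems, Section 4 the counterexamples, and Section 5 concluding remarks.

## 2 Notation and terminology

Manifolds are finite-dimensional. We write $s$ for the distance, $\mathbb B(p,\rho)$ for a closed ball, $\mathrm{Rm}$ for the curvature tensor and $\sec$ for sectional curvature. The map $\mathrm{PT}_{y,x}:T_x\mathcal X\to T_y\mathcal X$ is parallel transport along the geodesic from $x$ to $y$.

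**Definition 2.1** On a convex set, a vector field $B$ is

- *$L$-Lipschitz* if $\|\mathrm{PT}_{y,x}Bx-By\|\le Ls(x,y)$;
- *$\mu$-strongly monotone* if $\langle Bx,E_x^{-1}y\rangle+\langle By,E_y^{-1}x\rangle\le-\mu s^2(x,y)$;
- *$\mu$-strongly pseudo-monotone* if $\langle Bx,E_x^{-1}y\rangle\ge0$ implies $\langle By,E_y^{-1}x\rangle\le-\mu s^2(x,y)$.

The case $\mu=0$ defines *monotone* and *pseudo-monotone* fields.

Let $v\in T_r\mathcal X$ and $D=s(r,p)$. The cosine laws state that
$$\|v\|^2\le s^2(E_rv,p)-D^2+2\langle v,E_r^{-1}p\rangle\le(1+bD)\|v\|^2.\tag{2.1}$$
The upper bound requires $\sec\ge-b^2$. It follows from [19, Lemma 5] and $x\coth x\le1+x$.

Our first lemma benefits from a negative upper curvature bound.

**Lemma 2.1** *Let $-b^2\le\sec\le-a^2<0$ and $V(t)=2a^{-2}\log\cosh(at)$. Suppose that $v,e\in T_r\mathcal X$ satisfy $b\|e\|^2\le a\|v\|^2$ and $\omega:=\langle e-v,E_r^{-1}p\rangle\ge0$. With $D=s(r,p)$,*
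$$V(s(E_rv,p))-V(s(E_re,p))\ge\frac{\|v\|^2-\frac ba\|e\|^2+\frac{2\omega}{1+aD}}{1+2a\|v\|}.$$

*Proof* Let $F=\cosh(a\,s(\cdot,p))$. Hessian comparison and $\coth(bt)\le\coth(at)$ give
$$a^2F\|u\|^2\le\operatorname{Hess}F(u,u)\le abF\|u\|^2.\tag{2.2}$$
Put $\alpha=\sqrt{ab}\,\|e\|$, $\beta=a\|v\|$ and $t_u=\langle\nabla\log F(r),u\rangle$. Then $|t_e|\le\alpha\le\beta$, $|t_v|\le\beta$, and
$$t_v-t_e=\frac{a\tanh(aD)}{D}\,\omega\ge\frac{a^2\omega}{1+aD}.$$
Quotients at zero are understood as limits. For $|t|\le x$, define $H(x,t)=\log(\cosh x+t\sinh x/x)$. Integrating (2.2) along the two geodesics yields
$$\log F(E_rv)-\log F(E_re)\ge H(\beta,t_v)-H(\alpha,t_e).$$

We have $\partial_tH=(x\coth x+t)^{-1}\ge(1+2x)^{-1}$. For fixed $x$, the derivative $\partial_xH$ is a fractional linear function of $t/x\in[-1,1]$ with positive denominator. Its endpoint values are
$$\frac{e^{2x}-1}{2x}-1\ge x,\qquad 1-\frac{1-e^{-2x}}{2x}\ge\frac{x}{1+x},$$
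where the last inequality is equivalent to $\tanh x\le x$. Hence $\partial_xH\ge x/(1+x)$, and
$$H(\beta,t_v)-H(\alpha,t_e)\ge\frac{\beta^2-\alpha^2}{2(1+\beta)}+\frac{t_v-t_e}{1+2\beta}.$$
Multiplying by $2/a^2$ proves the lemma. □

We next measure how strongly curvature acts on an individual vector.

**Definition 2.2** A *curvature gauge with bound $b$* is a family of seminorms $|\cdot|_*$ on the tangent spaces, invariant under parallel transport, such that
$$|u|_*\le b\|u\|,\qquad\|\mathrm{Rm}(u,v)w\|\le|u|_*\|v\|\,|w|_*,$$
and such that $s_*(x,y)=|E_x^{-1}y|_*$ satisfies the triangle inequality.

Write $\mathcal X=\mathbb R^n\times\mathcal X_0$, where $\mathbb R^n$ is the Euclidean de Rham factor, and let $u_0$ be the $\mathcal X_0$-component of $u$. We use the following two gauges.

*Bounded curvature.* Take $|u|_*=b\|u_0\|$, where $b^2=\sup\|\mathrm{Rm}\|$.

*Symmetric spaces.* Here we use a sharper gauge; see [20] for the structure theory. Write $\mathcal X_0=G/K$ and $\mathfrak g=\mathfrak k\oplus\mathfrak p$. Extend the metric on $\mathfrak p$ to an $\operatorname{Ad}K$-invariant inner product on $\mathfrak g$ for which $\operatorname{ad}u$ is self-adjoint for all $u\in\mathfrak p$. Let $|u|_*$ be the operator norm of $\operatorname{ad}u_0$. The identities
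$$\mathrm{Rm}(u,v)w=-[[u_0,v_0],w_0],\qquad s_*(hK,h'K)=\log\|\operatorname{Ad}(h^{-1}h')\|$$
give the curvature estimate and the triangle inequality.

In a maximal abelian subspace of $\mathfrak p$ containing $u_0$, we have $|u|_*=\max_\alpha|\alpha(u_0)|$ over the restricted roots. Each root $\alpha$ determines a totally geodesic hyperbolic plane of curvature $-\|\alpha\|^2$, tangent to the vector dual to $\alpha$. Thus the gauge has bound $b$ whenever $\sec\ge-b^2$.

**Lemma 2.2** *Let $|\cdot|_*$ be a curvature gauge and $g,r,z,p\in\mathcal X$. Put $\eta=E_r^{-1}z$, $\varsigma=s_*(g,r)+s_*(r,z)$ and $D=s(r,p)$. Then, for $\xi\in T_r\mathcal X$,*
$$\|\mathrm{PT}_{g,z}\mathrm{PT}_{z,r}\xi-\mathrm{PT}_{g,r}\xi\|\le\tfrac12\varsigma|\xi|_*\|\eta\|,\tag{2.3}$$
$$\|E_g^{-1}z-E_g^{-1}r-\mathrm{PT}_{g,r}\eta\|\le\tfrac12\varsigma^2\|\eta\|,\tag{2.4}$$
$$s^2(z,p)\le D^2-2\langle\eta,E_r^{-1}p\rangle+\|\eta\|^2+(D+\|\eta\|)|\eta|_*\|\eta\|.\tag{2.5}$$

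*Proof* Let $c(t)=E_r(t\eta)$ and $v(t)=E_g^{-1}c(t)$ for $t\in[0,1]$, so that $|v(t)|_*\le\varsigma$. The Jacobi field $J(\tau)=\partial_tE_g(\tau v(t))$ has convex norm and vanishes at $\tau=0$. Therefore $\|J(\tau)\|\le\tau\|\eta\|$.

Transport $\xi$ along $c$, and then along the geodesics to $g$. The resulting field satisfies $\nabla_t\xi=0$ at $\tau=1$, and
$$\|\nabla_\tau\nabla_t\xi\|=\|\mathrm{Rm}(\partial_\tau,J)\xi\|\le\varsigma\tau\|\eta\|\,|\xi|_*.$$
Integration in $\tau$ and $t$ gives (2.3).

The Jacobi equation gives $\|J''\|\le\varsigma^2\tau\|\eta\|$. By Taylor's formula,
$$\|v'(t)-\mathrm{PT}_{g,c(t)}c'(t)\|\le\varsigma^2\|\eta\|/6.$$
By (2.3), $\|\mathrm{PT}_{g,c(t)}c'(t)-\mathrm{PT}_{g,r}\eta\|\le t\varsigma^2\|\eta\|/2$. Integration in $t$ proves (2.4).

Finally, let $\xi\ne0$ be tangent at a point at distance $d$ from $p$, and put $k=d|\xi|_*/\|\xi\|$. On the geodesic from $p$, parametrized by $[0,1]$, apply the index lemma to the parallel extension of $\xi$ multiplied by $\sinh(k\tau)/\sinh k$. This gives
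$$\operatorname{Hess}\tfrac12s^2(\cdot,p)(\xi,\xi)\le k\coth k\,\|\xi\|^2\le\|\xi\|^2+d|\xi|_*\|\xi\|.$$
Taylor's formula along $c$ proves (2.5). □

## 3 Main results

We use the following conditions.

**(C1)** The solution set $\Gamma(B,C)$ of (1.1) is nonempty.

**(C2)** The set $C$ is closed and convex.

**(C3)** The field $B$ is $L$-Lipschitz on $\mathcal X$ and pseudo-monotone on $C$.

Lipschitz continuity is imposed outside $C$ because the algorithms evaluate $B$ there.

---

**Algorithm T** (Tseng type; [1, Algorithm 3.5])

*Step 1.* Given $g_m\in\mathcal X$ and $\vartheta_m>0$, choose $r_m\in C$ with
$$\langle E_{r_m}^{-1}g_m-\vartheta_m\mathrm{PT}_{r_m,g_m}Bg_m,\,E_{r_m}^{-1}y\rangle\le0\quad(\forall y\in C).\tag{3.1}$$

*Step 2.* Set $g_{m+1}=E_{r_m}\big(\vartheta_m(\mathrm{PT}_{r_m,g_m}Bg_m-Br_m)\big)$.

---

**Algorithm K** (Korpelevich type, without active constraints)

*Step 1.* Set $r_m=E_{g_m}(-\vartheta_mBg_m)$.

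*Step 2.* Set $g_{m+1}=E_{g_m}(-\lambda_m\vartheta_m\mathrm{PT}_{g_m,r_m}Br_m)$. For a fixed $\lambda>0$, use either $\lambda_m=\lambda$ or $\lambda_m=\lambda\langle\mathrm{PT}_{r_m,g_m}Bg_m,Br_m\rangle/\|Br_m\|^2$.

---

Problem (3.1) is a VIP for a continuous coercive field, so it has a solution by [4]. The convergence results allow any choice of solution. If $C=\mathcal X$, then (3.1) says that $r_m=E_{g_m}(-\vartheta_mBg_m)$. When the constraint is inactive, Algorithms 3.1–3.4 of [1] are instances of Algorithm K, after multiplying the step size by a constant.

The self-adaptive rule of [1] is
$$\vartheta_{m+1}=\min\left\{\frac{\nu\,s(g_m,r_m)}{\|\mathrm{PT}_{r_m,g_m}Bg_m-Br_m\|},\ \varpi_m\vartheta_m+\tau_m\right\}.\tag{3.2}$$
Here $\varpi_m\ge1$, $\tau_m\ge0$ and $\sum(\varpi_m-1+\tau_m)<\infty$. A quotient with zero denominator is read as $+\infty$. By [1, Lemma 3.1], the steps converge and are bounded below by $\underline\vartheta=\min\{\vartheta_0,\nu/L\}$. The choice $\varpi_m=1$, $\tau_m=0$ and $\vartheta_0\le\nu/L$ produces constant steps.

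### 3.1 Convergence under curvature pinching

**Theorem 3.1** *Assume (C1)–(C3) and $-b^2\le\sec\le-a^2<0$. Use Algorithm T with rule (3.2) and $0<\nu<\sqrt{a/b}$. Then $\{g_m\}$ converges to a solution.*

*If $B$ is $\mu$-strongly pseudo-monotone on $C$ and $p$ is the solution, then for all large $m$,*
$$s^2(g_{m+1},p)\le\Big(1-\frac{\varepsilon q}{18}\Big)s^2(g_m,p),\qquad\varepsilon=\frac{1-\nu^2b/a}{2},\quad q=\min\{1,\underline\vartheta\mu\}.$$
*For a constant step $\vartheta\le\nu/L$, this holds for every $m$.*

*Proof* Fix $p\in\Gamma(B,C)$, and take $\mu=0$ in the pseudo-monotone case. Put $v=E_{r_m}^{-1}g_m$, $e=E_{r_m}^{-1}g_{m+1}$ and $D=s(r_m,p)$. By (3.1) and pseudo-monotonicity,
$$\omega:=\langle e-v,E_{r_m}^{-1}p\rangle\ge-\vartheta_m\langle Br_m,E_{r_m}^{-1}p\rangle\ge\vartheta_m\mu D^2.\tag{3.3}$$
Rule (3.2) gives $\|e\|\le\nu(\vartheta_m/\vartheta_{m+1})\|v\|$. Hence $(b/a)\|e\|^2\le(1-\varepsilon)\|v\|^2$ for large $m$, and for all $m$ when the step is constant.

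Write $V_m=V(s(g_m,p))$ and $N(t)=t^2/(1+at)$. Lemma 2.1 yields
$$V_m-V_{m+1}\ge\frac{\varepsilon\|v\|^2+2qN(D)}{1+2a\|v\|}.\tag{3.4}$$
Thus the distance to each solution is eventually nonincreasing, and $s(g_m,r_m)\to0$. Passing to the limit in (3.1) shows that every cluster point is a solution. The sequence therefore converges.

Now let $\mu>0$. We have $V(t)\le\min\{t^2,2t/a\}\le3N(t)$, so $V_m\le6(N(D)+N(\|v\|))$. If $a\|v\|\le1$, the right side of (3.4) is consequently at least $\varepsilon qV_m/18$.

If $a\|v\|>1$, that side is at least $\varepsilon\|v\|/(3a)$. Moreover, (3.3) implies $qD\le2\|v\|$, so $V_m\le6\|v\|/(qa)$. In both cases $V_{m+1}\le(1-\varepsilon q/18)V_m$. Since $V(t)/t^2$ is nonincreasing, the same factor applies to the squared distances. □

**Corollary 3.1** *Assume (C1)–(C3), $-b^2\le\sec\le-a^2\le0$, and $s(g_0,p)\le R$ for some solution $p$. Algorithm T with a constant step satisfying $\vartheta L\le\Theta(a,b,R)/3$ converges to a solution. Under $\mu$-strong pseudo-monotonicity on $C$,*
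$$s^2(g_{m+1},p)\le\big(1-\min\{1,\vartheta\mu\}/50\big)s^2(g_m,p).$$

*Proof* Put $\nu=\vartheta L$. If $aR>1$, then $\nu^2\le2a/(9b)$ and Theorem 3.1 applies.

Otherwise $\nu^2\le1/(4(1+bR))$, and we adapt the argument of [8, 10]. Keep the preceding notation and suppose that $d=s(g_m,p)\le R$. By (2.1) and (3.3),
$$d^2\ge D^2+\|v\|^2-2\nu\|v\|D\ge(1-\nu^2)D^2.$$
Hence $D\le2R$. Using both sides of (2.1), we obtain
$$s^2(g_{m+1},p)\le d^2-\tfrac12\|v\|^2-2\vartheta\mu D^2.$$
This preserves the bound $d\le R$ and gives the rate, because $d^2\le2\|v\|^2+2D^2$. As before, every cluster point $p'$ is a solution. Once $s(g_m,p')\le R$, the same inequality applies to $p'$, so $g_m\to p'$. □

### 3.2 Universal step sizes and last-iterate rates

On a sufficiently symmetric manifold, a Lipschitz field cannot be large in the directions on which curvature acts. The next lemma makes this precise. We use the symmetric-space gauge when $\mathcal X$ is symmetric, and the bounded-curvature gauge otherwise.

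**Lemma 3.1** *Suppose that the isometry group of $\mathcal X$ acts cocompactly. There is a constant $\Lambda=\Lambda(\mathcal X)\ge4$ with the following property. If $Bp=0$ and $B$ is $L$-Lipschitz on $\mathbb B(p,2\rho)$, then*
$$|Bx|_*\le\Lambda L\quad\text{for all }x\in\mathbb B(p,\rho).$$
*For every symmetric Hadamard manifold, one may take $\Lambda=4$.*

*Proof* First let $\mathcal X$ be symmetric and $|Bx|_*>0$. Choose a root with $|\alpha((Bx)_0)|=|Bx|_*$, and put $k=\|\alpha\|$. If $k\rho\le4$, then $|Bx|_*\le kL\rho\le4L$.

Otherwise consider the hyperbolic plane through $x$ associated with $\alpha$. Since it is totally geodesic, the tangential component $B^\top$ is $L$-Lipschitz on its intersection with $\mathbb B(p,2\rho)$. Take a circle through $x$ in this plane whose radius $t$ satisfies $\cosh(kt)=3/2$. Its diameter is less than $2/k<\rho$, and its length is $\sqrt5\,\pi/k$. By Gauss–Bonnet, parallel transport around it is rotation by $\pi$. Applying the Lipschitz inequality along inscribed polygons and passing to the limit gives
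$$2\|B^\top x\|\le\sqrt5\,\pi L/k.$$
Thus $|Bx|_*\le k\|B^\top x\|<4L$.

In the cocompact case, we claim that there is $\rho_0$ such that every $L$-Lipschitz field on any ball $\mathbb B(x,\rho_0)$ satisfies $\|(Bx)_0\|\le\rho_0L$. If not, taking $\mathcal X_0$-components and normalizing gives $j^{-1}$-Lipschitz fields on balls $\mathbb B(x_j,j)$, with unit length at $x_j$. Isometries preserve the Euclidean de Rham splitting, so we may move the $x_j$ into a fixed compact set. The Arzelà–Ascoli theorem then produces a parallel unit field tangent to $\mathcal X_0$. This contradicts the maximality of the Euclidean factor.

Use the claim if $\rho\ge\rho_0$, and use $\|Bx\|\le L\rho$ otherwise. The lemma follows with $\Lambda=\max\{4,b\rho_0\}$. □

**Theorem 3.2** *Let $\mathcal X$ have cocompact isometry group, let $b$ be the bound of its gauge, and let $\Lambda$ be as in Lemma 3.1. Suppose that $Bp=0$ and $s(g_0,p)\le R$. Choose a constant step $\vartheta$ with*
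$$\nu:=\Lambda\vartheta L/4\le1/100,\qquad\text{and put}\qquad\delta=100\nu^2,\quad\bar R=R(1+bR)^\delta.$$
*Assume that $B$ is monotone and $L$-Lipschitz on $\mathbb B(p,4\bar R)$. Use Algorithm T with $C=\mathcal X$, or Algorithm K with $\lambda_m=1$.*

*Then $\{g_m\}$ stays in $\mathbb B(p,\bar R)$ and converges to a zero of $B$. The residuals are nonincreasing and satisfy*
$$\|Bg_m\|\le\frac{2\bar R}{\vartheta\sqrt{m+1}},\qquad\|Bg_m\|\le LR\left(\frac{2}{\vartheta L\sqrt{m+1}}\right)^{1/(1+\delta)}.\tag{3.5}$$
*If $B$ is also $\mu$-strongly pseudo-monotone on $\mathbb B(p,2\bar R)$, then*
$$\|Bg_m\|\le LR\,e^{-\vartheta\mu m/3}.\tag{3.6}$$

*Proof* Take $\mu=0$ when no strong pseudo-monotonicity is assumed. Suppose inductively that $d=s(g_m,p)\le\bar R$. We may assume $Bg_m\ne0$. Write $g,r,z$ for $g_m,r_m,g_{m+1}$, and set
$$u=\vartheta Bg,\quad w=\vartheta\mathrm{PT}_{g,r}Br,\quad u^+=\vartheta\mathrm{PT}_{g,z}Bz,\quad w'=-E_g^{-1}z,\quad\eta=E_r^{-1}z.$$
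Since $\vartheta L\le\nu$, we have $\|u\|\le\nu d$ and $\Delta:=\|u-w\|\le\nu\|u\|$. In particular, $r,z\in\mathbb B(p,2\bar R)$. By Lemma 3.1,
$$|u|_*,\ |w|_*\le\sigma:=\min\{4\nu,2b\|u\|\}\le0.04.$$

*Step 1: the residual decreases.* Algorithm T has $\mathrm{PT}_{g,r}\eta=u-w$, while Algorithm K has $w'=w$. In either case $|\eta|_*\le2\sigma$, so Lemma 2.2 applies with $\varsigma\le3\sigma$. Estimate (2.4) reads
$$\|u-w'-\mathrm{PT}_{g,r}\eta\|\le4.5\sigma^2\|\eta\|.$$
For both algorithms it follows that
$$\|\eta\|\le1.01\Delta,\qquad\|w'-w\|,\ \|\mathrm{PT}_{g,r}\eta-(u-w)\|\le5\sigma^2\Delta\le0.01\Delta.\tag{3.7}$$
Lipschitz continuity and (2.3) give $\|u^+-w\|\le(\nu+1.5\sigma^2)\|\eta\|\le0.02\Delta$. Monotonicity between $g$ and $z$ gives $\langle u^+-u,w'\rangle\le0$. Consequently,
$$\|u^+\|^2-\|u\|^2\le\|u^+-w'\|^2-\|u-w'\|^2\le-0.9\Delta^2.\tag{3.8}$$

*Step 2: the distance increases only slightly.* Put $D=s(r,p)$, so that $0.99d\le D\le1.01d$. By (3.7), the vector $\eta-E_r^{-1}g$ differs from $-\vartheta Br$ by at most $5\sigma^2\Delta$. Also $\langle Br,E_r^{-1}p\rangle\le-\mu D^2$. Combining (2.5) with the lower bound in (2.1) gives
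$$\begin{aligned}s^2(z,p)&\le d^2-\|u\|^2-2\vartheta\mu D^2+10\sigma^2D\Delta+2\sigma D\|\eta\|+(1+2\sigma)\|\eta\|^2\\&\le d^2-0.9\|u\|^2-\vartheta\mu d^2+2.5\sigma d\Delta.\end{aligned}$$
Let $\theta=\Delta/\|u\|$. Since $2.5\sigma d\Delta\le0.4\|u\|^2+4\sigma^2\theta^2d^2$, we obtain
$$s^2(z,p)\le d^2\exp\Big(4\sigma^2\theta^2-\vartheta\mu-\frac{\|u\|^2}{2d^2}\Big).\tag{3.9}$$

*Step 3: a multiplicative Lyapunov function.* Define
$$X_m=(b\vartheta\|Bg_m\|/\nu)^2,\qquad W_m=s^2(g_m,p)(1+X_m)^\delta.$$
We have $\sigma^2=\nu^2\min\{16,4X_m\}\le20\nu^2X_m/(1+X_m)$. By (3.8),
$$\Big(\frac{1+X_{m+1}}{1+X_m}\Big)^\delta\le\exp\Big(-\frac{90\nu^2\theta^2X_m}{1+X_m}\Big)\le e^{-4\sigma^2\theta^2}.$$
This cancels the positive term in (3.9). Using $e^{-x}\le1-x/2$ on $[0,1]$, we get
$$W_{m+1}\le e^{-\vartheta\mu}W_m,\qquad W_{m+1}\le W_m-\tfrac14\vartheta^2\|Bg_m\|^2(1+X_m)^\delta.\tag{3.10}$$
Since $W_0\le R^2(1+b^2R^2)^\delta\le\bar R^2$, the induction is complete.

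Summing the second inequality in (3.10) and using (3.8) gives
$$\frac{m+1}{4}\vartheta^2\|Bg_m\|^2\le R^2\Big(\frac{1+X_0}{1+X_m}\Big)^\delta.$$
The ratio in parentheses is at most $1+b^2R^2$, and also at most $(LR/\|Bg_m\|)^2$. These two bounds prove (3.5). The second bound, the first inequality in (3.10), and $\|Bg_m\|\le Ls(g_m,p)$ yield
$$\big(\|Bg_m\|/(LR)\big)^{2+2\delta}\le e^{-\vartheta\mu m},$$
which implies (3.6).

Finally, any cluster point $p'$ is a zero in $\mathbb B(p,\bar R)$. Steps 2 and 3 also apply to $p'$ with $\mu=0$. The corresponding $W_m$ is nonincreasing and has a subsequence tending to zero. Thus $g_m\to p'$. □

**Remark 3.1** Cocompactness was used only to obtain $|u|_*,|w|_*\le4\nu$. On any Hadamard manifold of bounded curvature, this follows inductively from (3.8) if $\nu\le1/100$ and $\vartheta\le\nu/(L+b\|Bg_0\|)$. With that step restriction and the same assumptions on $B$, all conclusions remain valid. This gives a last-iterate rate for the corrected extragradient method on all such manifolds.

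## 4 Counterexamples

### 4.1 Sharpness of the threshold

We apply the algorithms to a rotation field on a warped product. In a scaling limit they become maps of the hyperbolic plane $\mathbb H^2$, and we first construct trapping sets for those maps.

Let $A>0$ and let $\psi$ be a smooth function on $\mathbb H^2$ with bounded gradient. Given $y_0$, solve
$$\nabla_ty'=A\nabla\psi(y),\qquad y(0)=y_0,\quad y'(0)=0.$$
Define $S_T(y_0)=E_{y(1)}(-y'(1))$. Define $S_\lambda(y_0)=z(1)$, where
$$\nabla_tz'=\lambda^2A\nabla\psi(z),\qquad z(0)=y_0,\quad z'(0)=-\lambda Py'(1),$$
and $P$ is parallel transport back along $y$.

**Lemma 4.1** *For $S=S_T$, or $S=S_\lambda$ with a given $\lambda>0$, one can choose $A$ and $\psi$ so that the following hold.*

1. *The function $\psi$ is nonnegative and convex, has bounded gradient and Hessian, and vanishes on a half-plane.*
2. *There is a nonempty compact set $U$ with $S(U)\subset\operatorname{int}U$.*

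*Proof* In the Klein disc, let $q_\pm=(\pm\ell,0)$ with $\ell=\tanh(1/2)$. These points are at distance one. Near $q_+$, the hyperbolic unit circle about $q_-$ is a graph $x_1=\ell-\varphi_0(x_2)$, where $\varphi_0$ is convex and $\varphi_0(0)=\varphi_0'(0)=0$.

Multiply $\varphi_0''$ by a cutoff of small support and integrate twice. This gives a smooth convex $\varphi$ that equals $\varphi_0$ near zero and satisfies $0\le\varphi<\ell/2$ on $[-1,1]$. The subset
$$Q=\{|x_1|\le\ell-\varphi(x_2)\}$$
of the disc is convex and contains a hyperbolic half-plane. Its boundary is smooth, and is geodesic outside a compact set. Hence $w=s(\cdot,Q)$ is convex, and it is smooth with bounded Hessian outside $Q$. On rays from $q_\mp$ through the circular arc at $q_\pm$, we have $w=s(\cdot,q_\mp)-1$ beyond that arc.

Let $\eta>0$ be small, and choose $\omega,k>0$ by
$$\begin{array}{lll}\omega\tanh\omega=1,&k=1+\eta,&\text{for }S_T,\\[2pt]\lambda\omega(\sinh\omega-1/\sinh\omega)=1,\quad&k=(1+\eta)/(\lambda\omega\sinh\omega),\quad&\text{for }S_\lambda.\end{array}$$
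Put $A=k\omega^2$ and $\psi=h(w)$. Here $h$ is smooth and convex, vanishes for $t\le\eta^2/2$, satisfies $h'(t)=1+t/k$ on $[\eta^2,(1+k)\cosh\omega]$, and is eventually affine. We keep $h'$ bounded independently of $\eta$. Note that $h(t)=t+O(\eta^2)$ on $[0,2\eta]$.

Let $o_\pm$ lie on the line $q_-q_+$, at distance $\eta$ beyond $q_\pm$. Let $U$ be the union of the closed discs of radius $\eta/2$ about $o_\pm$.

Take $y_0$ in the disc about $o_+$, and put $w_0=w(y_0)\in[\eta/2,3\eta/2]$. The geodesic $\gamma$ through $q_-$ and $y_0$ makes an angle $O(\eta)$ with $q_-q_+$. The curve $y$ stays on $\gamma$, with
$$w(y(t))+k=(w_0+k)\cosh(\omega t).$$

For $S_T$, the net displacement towards $q_-$ is
$$(w_0+k)(\omega\sinh\omega-\cosh\omega+1)=1+w_0+\eta.$$
Thus $S_T(y_0)$ lies on $\gamma$ at distance $\eta$ beyond $q_-$, and is within $O(\eta^2)$ of $o_-$.

For $S_\lambda$, the curve $z$ follows $\gamma$ until it reaches $q_-$. By conservation of energy, its speed inside $Q$ is
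$$v=\lambda\omega\sqrt{(w_0+k)^2\sinh^2\omega-2kh(w_0)}=1+w_0+\eta+O(\eta^2).$$
On the initial segment of length $w_0$, its speed is $v+O(\eta)$. It therefore reaches $q_-$ at time $1-\eta/v+O(\eta^2)$. The force is bounded, so it changes the position by only $O(\eta^2)$ in the remaining time. Again the endpoint is within $O(\eta^2)$ of $o_-$.

The other disc is treated symmetrically. For small $\eta$ we obtain $S(U)\subset\operatorname{int}U$. □

**Theorem 4.1** *Fix Algorithm T, or Algorithm K with a given $\lambda$ and either rule for $\lambda_m$.*

(i) *There is a three-dimensional Hadamard manifold with $-1\le\sec\le0$, carrying a globally Lipschitz monotone field with zeros, that has the following property. For $C=\mathcal X$ and every sufficiently small constant step, the iterates from a nonempty open set of initial points stay bounded away from all zeros.*

(ii) *There is a constant $c_0>1$, absolute for Algorithm T and depending only on $\lambda$ for Algorithm K, with the following property. Suppose that $c_0\Theta(a,b,R)\le\nu\le1$. Then there are a three-dimensional Hadamard manifold with $-b^2\le\sec\le-a^2$, a closed ball $C$, and a globally $L$-Lipschitz field that is strongly monotone on $C$, with solution $p$. For $\vartheta=\nu/L$, the iterates from a nonempty open subset of $\mathbb B(p,R)$ remain in the interior of $C$ and stay bounded away from $p$.*

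*Proof* *Step 1: the manifold.* Take $A,\psi,U$ from Lemma 4.1. Let $\mathcal K$ be a compact neighbourhood of all the curves used to define $S$ on $U$. Choose a half-plane $\Pi$, disjoint from $\mathcal K$, on which $\psi=0$.

From a fixed point of $\partial\Pi$, move perpendicularly into $\Pi$ through a large distance $\rho$. Call the endpoint $p$, and call the geodesic perpendicular to this path at $p$ the *axis*. On the side containing $\mathcal K$, use Fermi coordinates $(\varrho,x)$, where $\varrho$ is the distance to the axis. Then $\varrho\ge\rho$ outside $\Pi$, and $\varrho=\rho+O(1)$ on $\mathcal K$.

Equip $\mathbb R^3$, in cylindrical coordinates, with the metric
$$d\varrho^2+\cosh^2\!\varrho\,dx^2+f^2d\theta^2,\qquad f=f_0(\varrho)+M\psi.$$
We take $f_0=\varrho$ for (i), and $f_0=\rho\sinh(\varrho/\rho)$ for (ii). The metric is smooth at the axis. It is complete because it dominates the Euclidean metric.

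By the warped product formulas [18], all sectional curvatures lie in the convex hull of $-1$ and the two eigenvalues of $-\operatorname{Hess}f/f$. The eigenvalues of $\operatorname{Hess}f_0/f_0$ are $f_0''/f_0$ and $f_0'\tanh\varrho/f_0$. They lie in $[0,1]$ and are at most $2/\rho$ outside $\Pi$. In case (ii) they are also at least $\rho^{-2}$.

Since $\psi$ is convex with bounded derivatives, we conclude that $-1\le\sec\le0$ when $\rho/M$ is large. Moreover, $f\le(1+M\sup\|\nabla\psi\|)f_0$. In case (ii) this gives
$$\sec\le-(c_1/\rho)^2,\tag{4.1}$$
where $c_1>0$ is independent of $\rho$.

The Killing field $Z=\partial_\theta$ is monotone, because $\langle Z,\gamma'\rangle$ is constant along each geodesic $\gamma$. It vanishes exactly on the axis, and $\|\nabla Z\|=\|\nabla f\|$.

*Step 2: the scaling limit.* Put $\bar f=f_0(\rho)$ and $A'=\vartheta^2M\bar f$. Along a geodesic $(y,\theta)$, write $\theta'=-\vartheta j$. Write a parallel field along it as $W-\vartheta\bar f\,l\,Z/f$, with $W$ tangent to the base. The geodesic and transport equations are
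$$\nabla_ty'=A'j^2\frac f{\bar f}\frac{\nabla f}{M},\quad(f^2j)'=0,\quad\nabla_tW=A'jl\frac{\nabla f}{M},\quad l'=-\frac{j\langle W,\nabla f\rangle}{\bar f}.$$
Let $M\to\infty$, $M/\rho\to0$ and $A'\to A$. On $\mathcal K$, the coefficients converge uniformly to those of
$$\nabla_ty'=Aj^2\nabla\psi,\qquad\nabla_tW=Ajl\nabla\psi,\qquad j'=l'=0.$$

Apply the algorithm to $Z$. The first geodesic starts with $y'=0$ and $j=1$.

- In Algorithm T, the second geodesic starts with base velocity $-y'(1)$, and its value of $j$ is $1-j(1)\to0$. The limiting base map is $S_T$.
- In Algorithm K, we transport $-\vartheta Z$ backwards, starting with $W(1)=0$ and $l\to1$. In the limit $W-y'$ is parallel, so $W(0)=-Py'(1)$. Both rules give $\lambda_m\to\lambda$, and the second geodesic has $j\to\lambda$. The limiting base map is $S_\lambda$.

By Gronwall's inequality, these limits are uniform on $U$. We can therefore fix $M$, $\rho_0$ and $\epsilon>0$ such that one iteration maps $U\times S^1$ into its interior whenever
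$$\rho\ge\rho_0,\qquad A\le\vartheta^2Mf_0(\rho)\le(1+\epsilon)A.\tag{4.2}$$

*Step 3: proof of (i).* The complement of $\Pi$ projects to a bounded interval of the axis. Translating along the axis, place copies $\psi_i$ of $\psi$ in disjoint half-planes at distances $\rho_i=\rho_0(1+\epsilon)^i$. Use
$$f=\varrho+M\sum_{i\ge0}\psi_i.$$
The curvature bounds persist, and $\nabla f$ is bounded, so $Z$ is globally Lipschitz. Every sufficiently small $\vartheta$ satisfies (4.2) for some $\rho_i$. The corresponding copy of $U\times S^1$ traps the iterates.

*Step 4: proof of (ii).* Rescale so that $b=1$, and choose $\vartheta$ by $\vartheta^2Mf_0(\rho)=A$. Let $C=\mathbb B(p,2\rho)$ and
$$Bg=\chi\big(s(g,p)/\rho\big)\,(Zg-\mu E_g^{-1}p).$$
Here $\chi$ is a fixed smooth cutoff, equal to one on $[0,2]$ and to zero on $[3,\infty)$. The field is $\mu$-strongly monotone on $C$ and vanishes at $p$.

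On $\mathbb B(p,3\rho)$ we have $\|\nabla Z\|=O(1)$ and $\|Z\|=O(\rho)$. For sufficiently small $\mu>0$, the field $B$ therefore has a Lipschitz constant $L_0$ independent of $\rho$. The trapping property also persists, by compactness.

For $g\in U\times S^1$, taking $y=g$ in (3.1) gives $s(g,r)\le\vartheta\|Bg\|=O(\sqrt\rho)$. Since $s(g,p)\le\rho+O(1)$, the constraint is inactive once $\rho_0$ is large.

Finally, take $\rho=c_2/\nu^2$, with $c_2\ge\rho_0$ so large that $\vartheta L_0\le\nu$. Then $L=\nu/\vartheta$ is a Lipschitz constant of $B$. The hypothesis gives
$$a\le\Theta^2\le\nu^2/c_0^2,\qquad1+R\ge c_0^2/\nu^2.$$
For large $c_0$, these imply $a\le c_1/\rho$ and $R\ge2\rho$. Together with (4.1), this proves (ii). □

**Remark 4.1** Constant steps are admissible in (3.2). Theorem 4.1 therefore contradicts Theorems 3.1–3.5 of [1], and the linear convergence assertions of its Theorems 3.7 and 3.8, for all admissible values of the parameters $\nu,\beta,\sigma$ used there. The proofs in [1] treat several comparison triangles as one Euclidean configuration, which is not justified on a curved manifold. The numerical tests there use a manifold isometric to the real line.

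### 4.2 Constraints and the rank of a symmetric space

**Theorem 4.2** *For a symmetric Hadamard manifold $\mathcal X$, the following are equivalent.*

(i) *There is $\nu>0$ such that Algorithm T converges to a solution for every problem satisfying (C1)–(C3), every initial point, and every constant step $\vartheta\le\nu/L$.*

(ii) *The manifold is flat or has rank one.*

*If (ii) fails, nonconstant periodic orbits occur with arbitrarily small $\vartheta L$, even for fields that are strongly monotone on a compact set $C$.*

*Proof* Corollary 3.1 covers the flat case. A nonflat space of rank one has $b/a\le2$, so Theorem 3.1 applies.

Every other symmetric Hadamard manifold contains a totally geodesic $\mathbb H^2\times\mathbb R$, after rescaling. To obtain it, take a root plane and a direction in a maximal flat on which the root vanishes. Let $\mathcal F=\gamma\times\mathbb R$ for a geodesic $\gamma\subset\mathbb H^2$. Identify $\mathcal F$ with $\mathbb R^2$, and let $n$ be its parallel unit normal in $\mathbb H^2\times\mathbb R$.

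For each small $\vartheta$, we construct a cycle for a field with Lipschitz constant $O(1)$. All implied constants depend only on $\mathcal X$.

*Step 1: leaving the flat changes one coefficient.* Let $r,r'\in\mathcal F$ and $g=E_{r'}(yn)$, and let $\xi$ be the first coordinate of $r'-r$. By hyperbolic trigonometry, the component of $E_r^{-1}g$ tangent to $\mathcal F$ is
$$\operatorname{diag}(\Phi,1)(r'-r),\qquad\Phi=\frac{c\coth c}{\xi\coth\xi},\quad\cosh c=\cosh\xi\cosh y.\tag{4.3}$$
Near the origin, $\Phi$ is analytic in $(\xi^2,y^2)$ and $\Phi=1+y^2(1/3+o(1))$. For small $\xi$ and small $\Phi-1>0$, we can therefore solve continuously for $|y|=Y(\xi,\Phi)\asymp\sqrt{\Phi-1}$.

*Step 2: a resonant cycle in the flat.* Put
$$k_0=1-2\vartheta^4,\qquad k(t)=k_0\big(1+\epsilon\cos(2\sqrt{k_0}\,t)\big),\qquad T=\pi/\sqrt{k_0}.$$
Let $J$ be rotation by $\pi/2$, and let $\mathcal M$ be the time-$T$ map of
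$$\dot r=-\operatorname{diag}(k(t),1)(J+\kappa I)r.$$
For $\kappa=0$, a change of time gives Mathieu's equation $x''+(1+\epsilon\cos2t)x=0$. For small $\epsilon>0$, this equation lies in its first instability region, where $\operatorname{tr}\mathcal M<-2$; see [21].

Fix such an $\epsilon_0\le\vartheta^4$. Then $\det(\mathcal M+I)<0$ at $\epsilon=\epsilon_0$, and this persists for some $0<\kappa\le\vartheta$. For the same $\kappa$ and $\epsilon=0$, the system is asymptotically stable, so $\det(\mathcal M+I)>0$.

Both signs persist for the implicit Euler discretization with $h=T/N$ and $N$ large. By the intermediate value theorem, for some $\epsilon\in(0,\epsilon_0)$ the recurrence
$$r_{m-1}-r_m=h\operatorname{diag}(k(mh),1)(J+\kappa I)r_m\tag{4.4}$$
has a nonzero solution with $r_{m+N}=-r_m$. Normalize it by $\|r_0\|=\vartheta/h$.

The matrix multiplying $hr_m$ in (4.4) is close to $J$. Hence $\|r_m\|$ stays between $\vartheta/(2h)$ and $2\vartheta/h$, and each step turns the polar angle in the same direction by an amount in $[h/2,2h]$. The total angle in $N$ steps must then be $\pi$. The $2N$ points are thus $\vartheta/5$-separated, and consecutive points are at distance $O(\vartheta)$.

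Let $\xi_m$ be the first coordinate of $r_{m-1}-r_m$, and define
$$y_{m-1}=(-1)^mY\big(\xi_m,1/k(mh)\big),\qquad g_m=E_{r_{m-1}}(y_{m-1}n).$$
Then $|y_m|\asymp\vartheta^2$. By uniform continuity, we can take $N$ so large that $|y_m+y_{m-1}|\le\vartheta^3$ and $h\le\vartheta^2$.

*Step 3: the field.* Let $C\subset\mathcal F$ be the disc of radius $3\vartheta/h$ about the origin. On $C$, define the tangential component by
$$B^\top r=(h/\vartheta)(J+\kappa I)r.$$
Extend it to $\mathcal F$ by composing with the projection onto $C$. Add a normal component equal to $-y_mn/(2\vartheta)$ at $r_m$. These values are $O(\vartheta)$ on a $\vartheta/5$-separated set. The resulting field along $\mathcal F$ can thus be chosen with norm and Lipschitz constant $O(1)$. It is strongly monotone on $C$, since only $B^\top$ enters that condition.

Extend the field to $\mathcal X$ by parallel transport along geodesics normal to $\mathcal F$, with a cutoff between distances $1/2$ and $1$. By (2.3) and nonexpansiveness of the projection onto $\mathcal F$, the extension is $O(1)$-Lipschitz.

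We now modify it so that
$$Bg_m=\mathrm{PT}_{g_m,r_m}\Big(B^\top r_m+\frac{y_m}{2\vartheta}n\Big).\tag{4.5}$$
The previous value at $g_m$ was $\mathrm{PT}_{g_m,r_{m-1}}Br_{m-1}$. By (2.3) and the choice of $N$, the required change is $O(\vartheta^2)$. Make it with a bump supported in $\mathbb B(g_m,|y_{m-1}|/2)$. These balls are disjoint and miss $\mathcal F$, so the Lipschitz constant remains $O(1)$.

*Step 4: verification.* By (4.3)–(4.5), the vector $E_{r_m}^{-1}g_m-\vartheta\mathrm{PT}_{r_m,g_m}Bg_m$ is normal to $C$. Hence $r_m$ solves (3.1). Moreover,
$$\vartheta(\mathrm{PT}_{r_m,g_m}Bg_m-Br_m)=y_mn,$$
so the next iterate is $g_{m+1}$.

The solution of (3.1) is unique here. If $r'$ is another solution, adding the two inequalities and using (2.1) gives
$$s(r_m,r')\le\vartheta\|\mathrm{PT}_{r_m,g_m}Bg_m-\mathrm{PT}_{r_m,r'}\mathrm{PT}_{r',g_m}Bg_m\|.$$
This first shows that $s(r_m,r')=O(\vartheta)$. Then (2.3) bounds the right side by $O(\vartheta^2)s(r_m,r')$, which forces $r'=r_m$. The algorithm therefore follows the nonconstant periodic sequence $\{g_m\}$. □

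The failure already occurs on the positive definite $2\times2$ matrices with the affine-invariant metric, which form a rescaled $\mathbb H^2\times\mathbb R$.

## 5 Conclusions

For Lipschitz pseudo-monotone problems, the worst-case threshold for $\vartheta L\in(0,1]$ in Tseng's method has order $\sqrt{(1+aR)/(1+bR)}$. When $a>0$ and the initial distance is large, it depends on the ratio of the curvature bounds rather than their size. For unconstrained monotone problems on symmetric spaces, holonomy lets the Lipschitz constant control curvature, and an absolute value of $\vartheta L$ suffices. With constraints, this remains true for Tseng's method only on the flat and rank-one symmetric spaces.

We do not know whether the small exponent $\delta$ in (3.5) can be removed, or whether $\sqrt{a/b}$ is the exact threshold in Theorem 3.1. It is also open whether Theorem 3.2 extends to rule (3.2) with an arbitrary initial step.
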